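# The Worst-Case Sample Size of Sharp Bounds in Causal Mediation Analysis with Several Monotone Mediators and Imperfect Compliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotonicity assumptions are a standard way to narrow nonparametric bounds on the average causal mediation effect (ACME) and the natural direct effect (NDE). Liang and Wu (2025) derived such bounds for a binary mediator in trials with noncompliance. We study how far their approach can be carried. We keep their binary outcome and their instrumental variable setting without defiers, and let the mediator have $d$ components with $K$ ordered levels each. Let $N=K^d$, let $w\asymp K^{d-1}/\sqrt d$ be the largest number of pairwise incomparable mediator values, and let $\rho$ be the compliance rate. If treatment is assumed to lower no component of the mediator, the worst-case sample size for estimating the sharp upper bound on the complier ACME to a small fixed accuracy is of order $N^2w/\rho^2$, up to a factor $\log(2w)$. For $d$ binary mediators and fixed $\rho$, this is $8^d$ up to a polynomial in $d$, nearly the cube of the sample size needed to learn the observed distribution. Without that one assumption, $O(d/\rho^2)$ observations suffice, whichever of the two outcome monotonicity assumptions are imposed. We also construct a population in which a fraction at most $16/N$ of the units violates mediator monotonicity, the true ACME is at least $1/5$, and the sharp bounds under all the monotonicity assumptions are $[0,0]$. The order $1/N$ is optimal.

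## 1 Introduction

Mediation analysis asks how much of a treatment effect passes through an intermediate variable. In the social and health sciences that variable is often a questionnaire or a panel of ordinal indicators. It is usually confounded with the outcome, even when treatment is randomized. The average causal mediation effect (ACME) and the natural direct effect (NDE) of Robins and Greenland (1992) and Pearl (2001) are then only partially identified.

Sjölander (2009) obtained sharp bounds for a binary mediator by the linear programming method of Balke and Pearl (1997). Liang and Wu (2025) extended them to trials with noncompliance and worked out how they narrow under combinations of monotonicity assumptions. Each of their bounds is the maximum or minimum of a few linear entries with small integer coefficients, which is easy to evaluate at sample proportions. Their application uses a dichotomized mediator, and the natural next step is to keep the mediator as it was measured.

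Identification with richer mediators has been studied. Gabriel et al. (2023) and Breum et al. (2025) treat two mediators. Kwon and Roth (2026) allow a vector of mediators that is monotone in each coordinate, and use linear programs to test full mediation and to bound departures from it. Less is known about what such bounds cost. Boushehrian et al. (2026) show that sharp instrumental variable bounds on the average treatment effect have exponentially many entries, which is a computational limit. In their statistical theory for linear programming bounds, Khandamiryan and Semenova (2026) hold the set of dual vertices fixed and leave its growth open. We know of no result on how much data sharp mediation bounds require as the number of monotone mediators grows.

In this paper, we answer that question up to a logarithmic factor, for a binary outcome and a randomized assignment that is an instrument without defiers. Suppose the mediator has $d$ components with $K$ levels each, and the compliance rate $\rho$ is fixed. If treatment is not assumed to be monotone on the mediator, every sharp bound can be estimated to a fixed accuracy from $O(d)$ observations. If it is, the sharp upper bound on the ACME needs $K^{3d-1}/\sqrt d$ observations in the worst case, up to a factor $O(d\log K)$. With fewer observations than our lower limit, no test reliably separates populations whose sharp bounds rule out mediation from populations whose entire effect is mediated. The proof constructs a path through a constant fraction of all mediator values, along which a tiny change in the data accumulates. The same path determines, up to constants, the size of the coefficients in the symbolic bounds and their sensitivity to violations of monotonicity.

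Section 2 sets up the problem. Sections 3 and 4 give the limits for population and local parameters. Section 5 illustrates them, and Section 6 lists what remains open. The Appendix contains the proofs.

## 2 Problem Setup

### 2.1 Data Generating Mechanism

The assignment $Z$, the treatment $A$ and the outcome $Y$ are binary. The mediator $M$ takes values in
$$\mathcal M=\{0,\dots,K-1\}^d,\qquad K\ge2,\ d\ge1,$$
ordered coordinatewise, with least element $\bot$ and greatest element $\top$. Put $N=K^d$. An antichain is a set of pairwise incomparable points, and $w$ denotes the largest size of an antichain in $\mathcal M$. Uniformly in $K$ and $d$, we have $w\asymp K^{d-1}/\sqrt d$ (Anderson, 1987, Chapter 4). We use this fact only to interpret our results.

The assumptions are numbered as in Liang and Wu (2025), whose setting is $K=2$, $d=1$.

**Assumption 1** (Exclusion restriction). The potential mediators $M(a)$ and potential outcomes $Y(a,m)$ do not depend on the assignment.

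**Assumption 2** (Relevance). $\rho=\mathrm E[A(1)-A(0)]\neq0$.

**Assumption 3** (Randomized assignment). $Z$ is independent of the vector of all potential treatments, mediators and outcomes.

**Assumption 4** (No defiers). $A(1)\ge A(0)$.

**Assumption 5** (Mediator-treatment monotonicity). $M(1)\ge M(0)$.

**Assumption 6** (Outcome-mediator monotonicity). $Y(a,m')\ge Y(a,m)$ whenever $m'\ge m$.

**Assumption 7** (Outcome-treatment monotonicity). $Y(1,m)\ge Y(0,m)$ for all $m$.

Assumptions 4–7 are meant almost surely. We always impose Assumptions 1–4, so the units are compliers, always-takers or never-takers, and $\rho$ is the share of compliers (Angrist et al., 1996). A *population* is a joint law of the potential variables. For $S\subseteq\{5,6,7\}$, *model $S$* consists of the populations that also satisfy the assumptions listed in $S$.

### 2.2 Parameters of Primary Interest

The unit-level indirect and direct effects are
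$$\delta(a)=Y(a,M(1))-Y(a,M(0)),\qquad \xi(a)=Y(1,M(a))-Y(0,M(a)).$$
Their means are the ACME $\bar\delta(a)$ and the NDE $\bar\xi(a)$. Their means among compliers are the local parameters $\bar\delta^l(a)$ and $\bar\xi^l(a)$. The total effects are $\tau=\bar\delta(a)+\bar\xi(1-a)$ and $\tau^l=\bar\delta^l(a)+\bar\xi^l(1-a)$, and $\tau^l$ is identified.

### 2.3 Identification and Estimation

The observed law $P$ consists of the probabilities $p_{yma.z}=\mathrm P(Y=y,M=m,A=a\mid Z=z)$. The sharp bounds on a parameter are its extreme values over the populations in model $S$ that generate $P$.

We observe $n$ independent units in each arm. If $\Psi(P)$ is a sharp upper or lower bound under model $S$, its minimax risk is
$$R_n(\Psi)=\inf_{\hat\Psi}\ \sup\ \mathrm E\,|\hat\Psi-\Psi(P)|,$$
where the supremum is over the populations in model $S$ with compliance rate $\rho$. Our lower limits allow the estimator to know $\rho$, and our estimators do not use it. The letters $c$ and $C$ denote positive absolute constants, whose values may change between appearances.

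## 3 Limits for Population Parameters

### 3.1 Limits without Mediator-Treatment Monotonicity

We say that a population *violates $S$ at level $\eta$* if it satisfies Assumptions 1–4, at most a fraction $\eta$ of its units breaks an assumption in $S$, and its observed law can also be generated by model $S$. Such a violation cannot be detected from data.

**Theorem 1.** *Let $5\notin S$. Put $v=d$ if $6\in S$, and $v=1$ otherwise. Every sharp bound $\Psi$ on $\bar\delta(a)$ or $\bar\xi(a)$ satisfies $R_n(\Psi)\le C\sqrt{v/n}$. In a population that violates $S$ at level $\eta$, each of these parameters lies within $13\eta$ of its sharp interval.*

Neither conclusion depends on $K$.

### 3.2 Limits under Mediator-Treatment Monotonicity

**Theorem 2.** *Let $5\in S$. Every sharp bound $\Psi$ on $\bar\delta(a)$ or $\bar\xi(a)$ satisfies*
$$R_n(\Psi)\le C\,N\sqrt{w/n}.$$
*If $\Psi$ is the upper bound on $\bar\delta(a)$ or the lower bound on $\bar\xi(a)$, then also*
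$$R_n(\Psi)\ge c\,\min\Big\{\rho,\ N\sqrt{\frac{w}{n\log(2w)}}\Big\}.$$

The factor $N$ is already present at the level of identification.

**Theorem 3.** *Let $5\in S$.*

*(a) The sharp upper bound on $\bar\delta(a)$ is a minimum of finitely many affine functions of the $p_{yma.z}$ with coefficients at most $4N$ in absolute value. Every representation of it as such a minimum has a coefficient of absolute value at least $N/32$.*

*(b) In a population that violates $S$ at level $\eta$, each of $\bar\delta(a)$ and $\bar\xi(a)$ lies within $(4N+1)\eta$ of its sharp interval. Conversely, there is a population that satisfies all assumptions except Assumption 5, and violates $\{5,6,7\}$ at a level at most $16/N$, in which $\bar\delta(a)=\tau\ge1/5$ while the sharp bounds on $\bar\delta(a)$ under Assumptions 1–7 are $[0,0]$.*

*(c) There is a population that satisfies Assumptions 1–7 and has at most a fraction $16/N$ of noncompliers, for which these assumptions identify $\bar\delta(a)=0$ and $\bar\xi(a)=\tau\ge1/4$. If the same units all complied, the sharp bounds on all four parameters would be $[0,\tau]$.*

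By part (c), perfect compliance is not the best case for mediation bounds. Self-selection is known to be informative about other cross-world quantities (Tian and Pearl, 2000). Here a very small amount of it makes the difference between no information on the proportion mediated and point identification.

To see the mechanism, take $d=1$. Suppose that equally many units sit at each level of the mediator and that treatment raises all their outcomes. If the law of the mediator is the same in both arms, Assumption 5 forces every unit to stay where it is, so the effect is direct. Now add one more group of the same size, which moves from $\bot$ to $\top$. The data become compatible with a cascade in which units move up one level each, and the whole effect may be mediated. This is the familiar reason why the shares of mediator types are not identified under monotonicity (Kwon and Roth, 2026).

With $d$ binary mediators, an increasing path has at most $d+1$ points, which suggests that cascades are short. They need not be. A cascade can descend by redirecting units that were already moving, and we show that it can pass through $N/16$ points in this way.

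## 4 Limits for Local Parameters

Define
$$\varepsilon_n=\min\Big\{1,\ \frac N\rho\sqrt{\frac{w}{n\log(2w)}}\Big\}.$$

**Theorem 4.** *Let $\Psi$ be a sharp bound on $\bar\delta^l(a)$ or $\bar\xi^l(a)$. If $5\notin S$, then $R_n(\Psi)\le C\rho^{-1}\sqrt{v/n}$, with $v$ as in Theorem 1. If $5\in S$, then $R_n(\Psi)\le C\rho^{-1}N\sqrt{w/n}$. If $5\in S$ and $\Psi$ is the upper bound on $\bar\delta^l(a)$ or the lower bound on $\bar\xi^l(a)$, then $R_n(\Psi)\ge c\,\varepsilon_n$.*

In the last case, for $\epsilon$ below an absolute constant, the smallest $n$ with $R_n(\Psi)\le\epsilon$ satisfies
$$c\,\frac{N^2w}{\rho^2\epsilon^2\log(2w)}\le n\le C\,\frac{N^2w}{\rho^2\epsilon^2}.$$
Fix $\rho$ and $\epsilon$. For a single ordinal mediator the order is exactly $K^2$. For $d$ binary mediators it lies between $8^d/d^{3/2}$ and $8^d/d^{1/2}$. In contrast, $O(2^d)$ observations suffice to learn $P$ to a fixed accuracy in total variation.

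The lower limits follow from a stronger statement, which concerns the causal effects as well as their bounds.

**Theorem 5.** *For all $K,d,n,\rho$ and every $0<t\le c\,\varepsilon_n$, there are two finite families $\mathcal F_0$ and $\mathcal F_1$ of populations with the following properties.*

*(a) Every member satisfies Assumptions 1–7, has compliance rate $\rho$ and no always-takers, and has $\tau^l=t$. Among compliers, each mediator value has probability at least $1/(4N)$ under either treatment.*

*(b) In $\mathcal F_0$, the sharp upper bounds on $\bar\delta(0)$ and $\bar\delta^l(0)$ are zero under Assumptions 1–5. Under Assumptions 1–7, the observed law identifies $\bar\delta(a)=\bar\delta^l(a)=0$, $\bar\xi^l(a)=t$ and $\bar\xi(a)=\rho t$.*

*(c) In $\mathcal F_1$, no unit has a direct effect, $\bar\delta^l(a)=t$, and $\bar\delta(a)=\rho t$.*

*(d) There are priors on the two families for which the resulting laws of the sample are within $1/10$ in total variation.*

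Consider any interval that covers $\bar\delta^l(a)$ with probability at least $0.95$ throughout model $\{5,6,7\}$. By (d), under the prior on $\mathcal F_0$ it contains $t$ with probability at least $0.85$, and it contains $0$ with probability at least $0.95$. So for some population in which $\bar\delta^l(a)$ is identified to be zero, the interval contains all of $[0,\tau^l]$ with probability at least $0.8$. By (a), rare mediator values are not the cause.

## 5 Implications for Studies such as JOBS II

Liang and Wu (2025) analyze 899 participants in the JOBS II trial, with a compliance rate of $0.62$ and a self-efficacy score reduced to two levels. Table 1 shows what finer recordings of such a mediator entail. The column $N^2w$ is the scale of the worst-case sample size, without constants or the logarithm. The last two columns describe the population constructed for Theorem 3(b). In each row its observed law satisfies every testable implication of Assumptions 1–7 and gives the sharp ACME bounds $[0,0]$.

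**Table 1.** The cost of Assumption 5 for different mediators.

| Mediator | $N$ | $w$ | $N^2w$ | Violators | True ACME |
|---|---|---|---|---|---|
| One binary indicator | 2 | 1 | 4 | 1 in 4 | 0.25 |
| One 25-level score | 25 | 1 | 625 | 1 in 27 | 0.89 |
| Ten binary indicators | 1,024 | 252 | $2.6\times10^8$ | 1 in 194 | 0.33 |
| Six five-point items | 15,625 | 1,751 | $4.3\times10^{11}$ | 1 in 3,752 | 0.67 |

For the binary mediator, the bounds are stable. For a six-item questionnaire, an undetectable violation in fewer than three units per ten thousand can hide an ACME of two thirds. Reducing the items to a score avoids this, but it changes the estimand, since effects carried by the discarded detail then count as direct.

## 6 Additional Remarks

For an ordinal mediator with several components, we have found the worst-case cost of sharp mediation bounds in the instrumental variable setting without defiers. Among the three optional monotonicity assumptions, Assumption 5 alone decides whether that cost is at most linear or exponential in $d$.

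Our upper and lower limits on the risk differ by a factor $\sqrt{\log(2w)}$, which we have not closed. The lower limits concern one endpoint of each interval. Some such restriction is needed, because under Assumptions 5 and 6 the lower bound on the ACME is identically zero. The results are worst-case statements with unoptimized constants, and a particular population may be much easier.

## References

Anderson, I. (1987), *Combinatorics of Finite Sets*, Oxford University Press.

Angrist, J. D., Imbens, G. W., and Rubin, D. B. (1996), "Identification of causal effects using instrumental variables," *Journal of the American Statistical Association*, 91, 444–455.

Balke, A. and Pearl, J. (1997), "Bounds on treatment effects from studies with imperfect compliance," *Journal of the American Statistical Association*, 92, 1171–1176.

Boushehrian, A., Badri, M. R., Akbari, S., and Kiyavash, N. (2026), "Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models," arXiv:2604.12802.

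Breum, M. S., Didelez, V., Gabriel, E. E., and Sachs, M. C. (2025), "Partial identification for binary causal mediation effects," arXiv:2512.11549.

Cai, T. T. and Low, M. G. (2011), "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, 39, 1012–1041.

Gabriel, E. E., Sachs, M. C., and Sjölander, A. (2023), "Sharp nonparametric bounds for decomposition effects with two binary mediators," *Journal of the American Statistical Association*, 118, 2446–2453.

Golumbic, M. C., Hirst, T., and Lewenstein, M. (2001), "Uniquely restricted matchings," *Algorithmica*, 31, 139–154.

Imbens, G. W. and Rubin, D. B. (1997), "Estimating outcome distributions for compliers in instrumental variables models," *Review of Economic Studies*, 64, 555–574.

Jiao, J., Han, Y., and Weissman, T. (2018), "Minimax estimation of the $L_1$ distance," *IEEE Transactions on Information Theory*, 64, 6672–6706.

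Khandamiryan, G. and Semenova, V. (2026), "Adaptive estimation of aggregated values of conditional linear programs," arXiv:2606.08359.

Kwon, S. and Roth, J. (2026), "Testing mechanisms," arXiv:2404.11739.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, 113, 221–253.

Liang, W. and Wu, C. (2025), "Nonparametric bounds in causal mediation analysis in the presence of unmeasured confounding and imperfect compliance," arXiv:2509.02756.

Nijenhuis, A. and Wilf, H. S. (1978), *Combinatorial Algorithms*, 2nd ed., Academic Press.

Pearl, J. (2001), "Direct and indirect effects," in *Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence*, 411–420.

Robins, J. M. and Greenland, S. (1992), "Identifiability and exchangeability for direct and indirect effects," *Epidemiology*, 3, 143–155.

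Sjölander, A. (2009), "Bounds on natural direct effects in the presence of confounded intermediate variables," *Statistics in Medicine*, 28, 558–571.

Tian, J. and Pearl, J. (2000), "Probabilities of causation: Bounds and identification," *Annals of Mathematics and Artificial Intelligence*, 28, 287–313.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Yatracos, Y. G. (1985), "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, 13, 768–774.

# Appendix

## A Derivation of the Upper Limits

### A.1 The Linear Program

Fix $S$, and let $\psi$ be one of $\pm\delta(a)$ and $\pm\xi(a)$. Because both signs are included, it suffices to treat upper bounds. Write $X(a)=(M(a),Y(a,M(a)))$, which takes values in $\mathcal X=\mathcal M\times\{0,1\}$. As in Imbens and Rubin (1997), the observed law is equivalent to the four measures
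$$\mu_{\rm at}(m,y)=p_{ym1.0},\qquad \mu_{\rm nt}(m,y)=p_{ym0.1},$$
$$\mu_1(m,y)=p_{ym1.1}-p_{ym1.0},\qquad \mu_0(m,y)=p_{ym0.0}-p_{ym0.1}.$$
They describe $X(1)$ for always-takers, $X(0)$ for never-takers, and $X(1)$ and $X(0)$ for compliers. Both $\mu_0$ and $\mu_1$ have mass $\rho$.

Let $\Gamma(x,x')$ be the largest value of $\psi$ for a unit that satisfies $S$ and has $X(0)=x$ and $X(1)=x'$. If there is no such unit, put $\Gamma(x,x')=-\infty$ and call the pair *inadmissible*. Let $V(P)$ be the maximum of $\sum\gamma(x,x')\Gamma(x,x')$ over couplings $\gamma$ of $\mu_0$ and $\mu_1$ that are supported on admissible pairs. The data constrain nothing beyond the four measures. Hence the sharp local bound is $V(P)/\rho$, and the sharp population bound is
$$U(P)=V(P)+\sum_{x'}\mu_{\rm at}(x')\max_x\Gamma(x,x')+\sum_x\mu_{\rm nt}(x)\max_{x'}\Gamma(x,x').\tag{1}$$

Define a number $\kappa$ and a class $\mathcal C$ of subsets of $\mathcal M$ as follows.

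| Case | $\kappa$ | $\mathcal C$ | VC dimension |
|---|---|---|---|
| $5,6\notin S$ | 11 | $\emptyset$, singletons and $\mathcal M$ | at most 2 |
| $5\notin S$, $6\in S$ | 11 | boxes $\{m:m_1\le m\le m_2\}$ and $\emptyset$ | at most $2d$ |
| $5\in S$ | $4N-1$ | down-sets and up-sets | at most $w$ for each kind |

In the last row, a set shattered by down-sets or by up-sets must be an antichain. Call $h:\mathcal X\to\mathbb Z$ *simple* if $\{m:h(m,y)\le k\}\in\mathcal C$ for all $y$ and $k$.

**Lemma 1.** *For each observed law $P$ of model $S$, there are $f,g:\mathcal X\to\{0,\dots,\kappa\}$ such that $f(x')-g(x)\ge\Gamma(x,x')$ for all $x,x'$ and*
$$V(P)=\sum f\mu_1-\sum g\mu_0 .$$
*The functions $f$ and $-g$ are simple, and so are the two maxima in (1).*

*Proof.* We first describe $\Gamma$. Let $\sqsubseteq$ mean $\le$ if $6\in S$, and equality otherwise. The assumptions in $S\cap\{6,7\}$ say that $Y(\cdot,\cdot)$ is nondecreasing for a partial order on $\{0,1\}\times\mathcal M$. Any nondecreasing assignment on a subset extends to the whole set. So for $x=(m,y)$ and $x'=(m',y')$, the only restrictions are these:

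1. The pair is inadmissible if $5\in S$ and $m\not\le m'$, or if $7\in S$, $(y,y')=(1,0)$ and $m\sqsubseteq m'$.
2. $Y(1,m)$ must be $1$ if $y'=1$ and $m'\sqsubseteq m$, or if $7\in S$ and $y=1$. It must be $0$ if $y'=0$ and $m\sqsubseteq m'$.
3. $Y(0,m')$ must be $0$ if $y=0$ and $m'\sqsubseteq m$, or if $7\in S$ and $y'=0$. It must be $1$ if $y=1$ and $m\sqsubseteq m'$.

Given $(y,y')$, the effect $\psi$ depends on just one of $Y(1,m)$ and $Y(0,m')$.

Fix $(y,y')$ and suppose $5\in S$. Then $\Gamma$ is $-\infty$ unless $m\le m'$. It takes one value when $m=m'$, and one value at least as large when $m<m'$. So $\Gamma$ is nondecreasing in $m'$ and nonincreasing in $m$.

Suppose instead that $5\notin S$. Then $\Gamma$ is constant on one of the relations $m\sqsubseteq m'$ and $m'\sqsubseteq m$, and is a constant at least as large off that relation.

In every case, the sublevel sets of $\Gamma$ in $m'$ lie in a subclass of $\mathcal C$ that is closed under intersection. The same is true in $m$. It follows that any integer-valued function of the form $\max_x\{\Gamma(x,\cdot)+g(x)\}$ or $\max_{x'}\{\Gamma(\cdot,x')-f(x')\}$ is simple. This covers the maxima in (1).

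Now apply linear programming duality to $V(P)$. Regard the admissible pairs as the edges of a bipartite graph with $4N$ nodes. The graph is connected, since every pair with $m\le m'$ and $y\le y'$ is admissible. Modulo additive constants, the dual therefore attains its optimum at a vertex $(f,g)$, whose tight edges form a connected spanning graph. Every node has a tight edge, so $f$ and $-g$ have the form just considered.

Shift $f$ and $g$ so that their smallest value is $0$. Along a tight edge the value changes by $-1$, $0$ or $1$. The values therefore form an interval of integers, with at most $4N$ members. This proves the lemma when $5\in S$.

For $5\notin S$ it remains to show that there are at most 12 values. Call an edge *special* if $7\in S$ and $(y,y')=(1,0)$, and *ordinary* otherwise. Put $G_y=\max_m g(m,y)$. For an ordinary type $(y,y')$, all pairs $(m,m')$ are admissible, so $f(m',y')\ge G_y-1$ for every $m'$. Both ends of a tight ordinary edge of that type thus have values in $[G_y-2,G_y+1]$.

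By restrictions 2 and 3, all special edges have the same $\Gamma$. Along a path of tight special edges, the value therefore stays within $1$ of its starting value. Every node is joined by such a path, possibly empty, to an end of a tight ordinary edge. So all values lie in $[G_0-3,G_0+2]\cup[G_1-3,G_1+2]$. ∎

### A.2 Estimation

We use a minimum distance estimator in the manner of Yatracos (1985). Define
$$\|P-P'\|=\max_{y,a,z}\ \max_{E\in\mathcal C}\Big|\sum_{m\in E}(p_{yma.z}-p'_{yma.z})\Big|.$$
A simple function with $|h|\le\kappa$ can be written as $h=\kappa-\sum_{k=-\kappa}^{\kappa-1}1\{h\le k\}$. Since $\mathcal M\in\mathcal C$, this gives
$$\Big|\sum_m h(m,y)(p_{yma.z}-p'_{yma.z})\Big|\le3\kappa\|P-P'\|.$$

Let $P$ and $P'$ be observed laws of model $S$, where we now also allow compliance rate zero. The pair $(f,g)$ that is optimal for one law is dual feasible for the other. Hence
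$$|V(P)-V(P')|\le24\kappa\|P-P'\|,\qquad |U(P)-U(P')|\le(24\kappa+12)\|P-P'\|.$$
Let $\rho'$ be the compliance rate of $P'$, and read $V(P')/\rho'$ as $0$ if $\rho'=0$. Since $|V(P')|\le\rho'$ and $|\rho-\rho'|\le4\|P-P'\|$,
$$\Big|\frac{V(P)}\rho-\frac{V(P')}{\rho'}\Big|\le\frac{(24\kappa+4)\|P-P'\|}{\rho}.$$

Let $\hat P$ be the empirical law. Let $\tilde P$ minimize the distance to $\hat P$ over the compact set of observed laws just described. Then $\|\tilde P-P\|\le2\|\hat P-P\|$. We estimate each bound by its value at $\tilde P$.

For a class of sets with VC dimension at most $D$, where $D\ge1$, the expected uniform deviation of an empirical measure based on $n$ observations is at most $C\sqrt{D/n}$ (Vershynin, 2018, Theorem 8.3.23). Applying this to the classes in the table proves all the upper limits on $R_n$ in Theorems 1, 2 and 4.

### A.3 Coefficients and Violations

By Lemma 1 and weak duality, $U(P)$ is the minimum of the expression obtained from (1) on replacing $V(P)$ by $\sum f\mu_1-\sum g\mu_0$, over the finitely many feasible pairs with values in $\{0,\dots,\kappa\}$. Its coefficients are at most $\kappa+1$ in absolute value. This proves the first claim of Theorem 3(a).

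For the optimal pair, this expression is the mean of a unit-level quantity. That quantity is $f(X(1))-g(X(0))$ for a complier, and one of the maxima in (1) for a noncomplier. It is at least $\psi$ for a unit that satisfies $S$, and at least $-\kappa$ for every unit. A violation at level $\eta$ therefore gives $\mathrm E\psi\le U(P)+(\kappa+2)\eta$. This proves the claims involving $13\eta$ and $(4N+1)\eta$.

## B Construction of Long Cascades

### B.1 Ladders

A *ladder* in a partially ordered set is a sequence of *rungs* $(u_1,v_1),\dots,(u_r,v_r)$ such that

- (L1) $u_i\le v_i$ for all $i$, and $u_i\le v_{i+1}$ for $i<r$;
- (L2) $u_j\not\le v_i$ whenever $j>i$.

Rung $i$ is *flat* if $u_i=v_i$ and $i<r$. We write $L$ for the number of flat rungs. The $u_i$ are distinct by (L2), so a ladder in $\mathcal M$ has $r\le N$. For a flat rung we have $u_i<v_{i+1}$, since equality would give $u_{i+1}\le v_i$.

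Condition (L2) makes the rungs a uniquely restricted matching in the sense of Golumbic et al. (2001). The recursion below resembles the revolving-door ordering of subsets (Nijenhuis and Wilf, 1978). Write $\mathcal M_d=\{0,\dots,K-1\}^d$.

**Lemma 2.** *For every $d\ge0$, $\mathcal M_d$ has a ladder with at least $K^d/4$ rungs.*

*Proof.* For $d=0$, use the single point as one rung. Let $d\ge1$. The *rank* of a point is the sum of its coordinates. Call a point *packed* if at most one coordinate lies strictly between $0$ and $K-1$. Packed points of equal rank are permutations of one another. Each packed point lies below a packed point of any higher rank.

For $0\le\ell<d(K-1)$, we construct a ladder $\Lambda_{d,\ell}$ in which every $u_i$ has rank $\ell$, every $v_i$ has rank $\ell+1$, and both $v_1$ and $u_r$ are packed. For $d=1$, take the single rung $(\ell,\ell+1)$.

To construct $\Lambda_{d+1,\ell}$, let $j$ run upward through the integers from
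$$j_-=\max\{0,\ \ell+1-d(K-1)\}\quad\text{to}\quad j_+=\min\{K-1,\ \ell\}.$$
This range is nonempty. For each $j$, take a copy of $\Lambda_{d,\ell-j}$ with its coordinates permuted, and append $j$ to each of its points. Concatenate the copies. Before appending, the last $u$ of copy $j$ and the first $v$ of copy $j+1$ are both packed of rank $\ell-j$. Choose the permutations successively so that these two points coincide. Then (L1) holds between copies, and (L2) holds between copies because the appended coordinate increases.

The first $v$ is packed, because either $j_-=0$ or its first $d$ coordinates all equal $K-1$. The last $u$ is packed, because either $j_+=K-1$ or its first $d$ coordinates all vanish. This completes the induction.

The number of rungs of $\Lambda_{d,\ell}$ is the coefficient of $z^\ell$ in
$$(1+z+\dots+z^{K-2})(1+z+\dots+z^{K-1})^{d-1}.$$
These numbers sum to $(K-1)K^{d-1}\ge K^d/2$. Keep the even $\ell$ or the odd $\ell$, whichever gives more rungs, and concatenate those ladders in increasing order of $\ell$. Permute each one so that its first $v$ lies above the preceding last $u$, which gives (L1). Across different $\ell$, a later $u$ has higher rank than an earlier $v$, which gives (L2). ∎

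**Lemma 3.** *If $\mathcal P$ has a ladder with $r$ rungs, then $\mathcal P\times\{0,\dots,k-1\}$ has a ladder with $k\lceil r/2\rceil+\lfloor r/2\rfloor$ rungs, of which at least $(k-1)\lceil r/2\rceil$ are flat.*

*Proof.* Replace each odd-numbered rung $i$ by the $k$ rungs
$$\big((v_i,j),(v_i,j)\big)\ \text{ for }j=0,\dots,k-2,\quad\text{followed by}\quad\big((u_i,k-1),(v_i,k-1)\big).$$
Replace each even-numbered rung $i$ by the single rung $\big((u_i,0),(v_i,k-1)\big)$. Condition (L1) follows from $u_i\le v_i$ and $u_i\le v_{i+1}$. Condition (L2) follows from the last coordinate for rungs that replace the same $i$, and from (L2) in $\mathcal P$ for rungs that replace different $i$. ∎

**Lemma 4.** *(a) $\mathcal M$ has a ladder with $L\ge N/16$ and $r\le3L$.*

*(b) Put $q=\lfloor w/18\rfloor$. Then $\mathcal M$ has a ladder with $L\ge N/128$, and an antichain of $2q$ points each of which is incomparable with every $u_i$ and $v_i$.*

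*Proof.* For (a), apply Lemma 3 with $k=K$ to the ladder in $\mathcal M_{d-1}$ from Lemma 2. This gives $L\ge(K-1)K^{d-1}/8\ge N/16$. It also gives $r\le3L$, because $K+1\le3(K-1)$.

Part (b) follows from (a) if $q=0$. Otherwise $d\ge2$, and $d\ge3$ if $K=2$. Put $k=\lceil K/2\rceil$. Using the first two coordinates $m^{(1)},m^{(2)}$, define
$$\mathcal R=\{m:m^{(1)}<k,\ m^{(2)}\ge K-k\},\qquad \mathcal R'=\{m:m^{(1)}\ge k,\ m^{(2)}<K-k\}.$$
Each point of $\mathcal R$ is incomparable with each point of $\mathcal R'$. Since $K-k\ge K/3$, nine translates of $\mathcal R'$ cover $\mathcal M$. So $\mathcal R'$ contains an antichain of size at least $w/9\ge2q$.

The set $\mathcal R$ is isomorphic to $\mathcal M_{d-2}\times\{0,\dots,k-1\}^2$. If $K\ge3$, Lemma 2 and two applications of Lemma 3 give a ladder in $\mathcal R$ with $L\ge(k-1)kK^{d-2}/16\ge N/128$. If $K=2$, then $\mathcal R$ is isomorphic to $\mathcal M_{d-2}$, and (a) gives $L\ge N/64$. ∎

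### B.2 Two Arrangements of a Ladder

Write $m\to m'$ for a group of units with $M(0)=m$ and $M(1)=m'$. A ladder in $\mathcal M$ gives two arrangements of equally large groups.

- The *resting arrangement* has the groups $u_i\to v_i$ for $1\le i\le r$. The group on a flat rung has $Y(a,m)=a$.
- The *shifted arrangement* has the groups $\bot\to v_1$, then $u_i\to v_{i+1}$ for $i<r$, and $u_r\to\top$. The group that leaves flat rung $i$ has $Y(a,m)=1\{m\ge v_{i+1}\}$.

Every other unit in this appendix and the next has $Y(a,m)=1$ for all $a$ and $m$. Both arrangements satisfy Assumptions 5–7. If each group has mass $\lambda$, both contribute $\lambda L$ to the total effect. This contribution is entirely direct in the first arrangement and entirely mediated in the second.

The key property is the following. The laws of $X(0)$ and $X(1)$ in the shifted arrangement equal those in the resting arrangement together with one extra group $\bot\to\top$.

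**Lemma 5.** *Let $E\subseteq\mathcal M$ be a possibly empty set with no point above any $u_i$. Consider a population of never-takers and compliers. Suppose its compliers consist of a resting arrangement and of groups of the following kinds:*

- *$m\to m$;*
- *$\bot\to e$, with $e\in E$;*
- *$e'\to\top$, where $e'$ lies below no point of $E$ and below no $v_i$.*

*Then, in every population that satisfies Assumptions 1–5 and has the same observed law, $\delta(0)\le0$ almost surely. If that population also satisfies Assumptions 6 and 7, then $\delta(0)=\delta(1)=0$ almost surely, and all effects vanish for noncompliers.*

*Proof.* Put $\phi(m)=0$ if $m$ lies below a point of $E$. Otherwise let $\phi(m)$ be the least $i$ with $m\le v_i$, or $r+1$ if there is none. The function $\phi$ is nondecreasing. By (L2) and the condition on $E$, we have $i\le\phi(u_i)\le\phi(v_i)\le i$. Every listed group preserves $\phi$, so $\phi(M(0))$ and $\phi(M(1))$ have the same mean among compliers.

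Both means are identified. In any other population as in the statement, Assumption 5 thus forces $\phi(M(1))=\phi(M(0))$ for almost all compliers. If $M(0)=u_i=v_i$ is a flat rung, this gives $M(1)\le v_i=M(0)$, and hence $M(1)=M(0)$.

The observed law also shows that there are no always-takers, and that $Y(0,M(0))=0$ occurs only for compliers with $M(0)$ on a flat rung. So almost every unit either has $Y(0,M(0))=1$ or is a complier with $M(1)=M(0)$. In both cases $\delta(0)\le0$. Under Assumptions 5–7, the first case forces all four values $Y(a,M(a'))$ to equal $1$. In the second case $\delta(0)=\delta(1)=0$. ∎

We will also use a reflection. Replace $A(z)$, $M(a)$ and $Y(a,m)$ by
$$1-A(1-z),\qquad \top-M(1-a),\qquad 1-Y(1-a,\top-m).$$
This preserves each assumption, the set of compliers and $\rho$. It permutes the observed cells, and it exchanges $\delta(0)$ with $\delta(1)$ and $\xi(0)$ with $\xi(1)$.

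### B.3 Completion of the Proof of Theorem 3

Use the ladder of Lemma 4(a). In parts (a) and (b), all units are compliers and every group has mass $1/(r+2)$. Let $P$ be the observed law of the resting arrangement together with $\bot\to\bot$ and $\top\to\top$. By Lemma 5, the sharp upper bound on $\bar\delta(0)$ at $P$ is zero.

For (a), let $P'$ be the observed law of the shifted arrangement together with $\bot\to\bot$. It differs from $P$ only by moving mass $1/(r+2)$ from the cell $p_{1\top0.0}$ to the cell $p_{1\bot0.0}$. This population has $\bar\delta(0)=L/(r+2)$. An affine entry that attains the minimum at $P$ is zero at $P$ and at least $L/(r+2)$ at $P'$. Its coefficients on the two cells therefore differ by at least $L\ge N/16$. Reflection gives the case $a=1$.

For (b), take the shifted arrangement together with $\top\to\bot$. Its observed law is $P$. Only the last group violates an assumption, and that group has mass $1/(r+2)\le16/N$. The true effects are $\bar\delta(a)=\tau=L/(r+2)\ge1/5$. Lemma 5 gives the bounds $[0,0]$.

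For (c), take compliers in the resting arrangement and one group $\bot\to\top$ of never-takers, with mass $1/(r+1)$ for each group. Lemma 5 identifies $\bar\delta(a)=0$ and $\bar\xi(a)=\tau=L/(r+1)\ge1/4$. If all units complied, the observed law would equal that of the shifted arrangement, in which $\bar\delta(a)=\tau$ and $\bar\xi(a)=0$. So each parameter could be $0$ or $\tau$. Assumptions 5–7 confine each of them to $[0,\tau]$. ∎

## C Derivation of the Lower Limits on Sample Size

The idea is to send mass from $\bot$ to $\top$ past a large antichain. Small imbalances on the antichain absorb an amount of this mass equal to an $\ell_1$ norm. Any remainder can run through the ladder, where its effect is multiplied by $L$. To hide the norm, we use the moment matching method of Lepski et al. (1999), as developed by Cai and Low (2011) and Jiao et al. (2018). We need priors with a small second moment, so we construct them directly.

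### C.1 Two Priors

**Lemma 6.** *For every even $J\ge4$, there are symmetric, finitely supported laws $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $J$, and for which*
$$\mathrm E_{\nu_0}\zeta^2=\mathrm E_{\nu_1}\zeta^2=\frac1{4J},\qquad \gamma:=\mathrm E_{\nu_0}|\zeta|-\mathrm E_{\nu_1}|\zeta|\ge\frac1{10J}.$$

*Proof.* Put $s_j=\sin\{(j+1/4)\pi/J\}$ for $0\le j<J$. The identity $\sum_j\csc^2(x+j\pi/J)=J^2\csc^2(Jx)$ gives $\sum_js_j^{-2}=2J^2$. Under $\nu_b$, put mass $1/(4J^2s_j^2)$ at each of $\pm s_j$ for every $j\equiv b\pmod 2$, and put the remaining mass at $0$. Both second moments equal $1/(4J)$, and all odd moments vanish.

For $1\le l\le J/2$, the moments of order $2l$ differ by $(2J^2)^{-1}\sum_j(-1)^js_j^{2l-2}$. As a function of $j$, the term $s_j^{2l-2}$ is a linear combination of the functions $\exp(2\pi\mathrm i\,kj/J)$ with $|k|<J/2$. Each of these is orthogonal to $(-1)^j$, so the difference is zero.

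Finally, $2J^2\gamma=\sum_j(-1)^j/s_j$. The terms $1/s_j$ decrease for $j<J/2$ and increase for $j\ge J/2$. Treat each half as an alternating sum, and use $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$. This gives
$$2J^2\gamma\ge\frac1{s_0}-\frac1{s_1}-\frac1{s_{J-1}}\ge J\Big(\frac4\pi-\frac25-\frac23\Big)\ge\frac J5.\qquad∎$$

### C.2 The Two Families

Take the ladder of Lemma 4(b), and name the points of its antichain $e_j^+,e_j^-$ for $1\le j\le q$. Write $[m]$ for a point mass and $H$ for the uniform law on $\mathcal M$. Define the probability law
$$B=\tfrac14([\bot]+[\top])+\frac1{4q}\sum_{j=1}^q([e_j^+]+[e_j^-]),$$
with the last term replaced by $H/2$ if $q=0$.

Put $\lambda=t/L\le128t/N$. For a small enough constant $c$ in Theorem 5, we have $r\lambda\le1/4$ and $\lambda\le1/16$. Let $b\in\{0,1\}$, and let $\theta\in\mathbb R^q$ satisfy $|\theta_j|\le1/(16q)$. Define $(e_j,e_j')=(e_j^-,e_j^+)$ if $\theta_j\ge0$, and $(e_j,e_j')=(e_j^+,e_j^-)$ otherwise.

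The population $Q_{b,\theta}$ has never-takers of mass $1-\rho$, with $M(0)=M(1)$ distributed as $B$. The remaining units are compliers. With masses measured relative to $\rho$, they consist of:

- the resting arrangement if $b=0$, or the shifted arrangement if $b=1$, with mass $\lambda$ per group;
- the groups $\bot\to e_j$ and $e_j'\to\top$, each of mass $|\theta_j|$, for every $j$;
- units with $M(0)=M(1)$, distributed according to the nonnegative measure
$$(\tfrac12-r\lambda)H+\tfrac12B-\sum_j|\theta_j|[e_j]-(b\lambda+\|\theta\|_1)[\top].$$

Among compliers, the laws of $M(1)$ and $M(0)$ are then
$$\lambda\sum_i[v_i]+(\tfrac12-r\lambda)H+\tfrac12B\tag{2}$$
and
$$\lambda\sum_i[u_i]+(\tfrac12-r\lambda)H+\tfrac12B+\sum_j\theta_j([e_j^+]-[e_j^-])+(b\lambda+\|\theta\|_1)([\bot]-[\top]),\tag{3}$$
respectively. Their outcome under treatment is always $1$. Their outcome under control is $0$ exactly on the terms $\lambda[u_i]$ in (3) that come from flat rungs.

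The family $\mathcal F_b$ will consist of populations $Q_{b,\theta}$. Parts (a) and (c) of Theorem 5 hold by construction. Part (b) follows from Lemma 5 with $E=\{e_1,\dots,e_q\}$.

### C.3 Proof of Theorem 5(d)

By (2), the arm $Z=1$ has the same law for all $b$ and $\theta$. In the arm $Z=0$, every unit has $A=0$. Put $\beta=1-\rho/2\in[1/2,1]$. By (3), the law of this arm is the sum of a component that does not depend on $(b,\theta)$ and $q+1$ two-point components, each with $Y=1$:

- Component $0$ has mass $\beta/2$. It gives $\bot$ and $\top$ the conditional probabilities $(1\pm\alpha_0)/2$.
- Component $j\ge1$ has mass $\beta/(2q)$. It gives $e_j^\pm$ the conditional probabilities $(1\pm\alpha_j)/2$.

Here
$$\alpha_j=\frac{4q\rho\theta_j}\beta\quad(j\ge1),\qquad\alpha_0=b\sigma+\frac1q\sum_{j\ge1}|\alpha_j|,\qquad\sigma=\frac{4\rho\lambda}\beta\le\frac{1024\rho t}N,$$
and $\alpha_0=b\sigma$ if $q=0$.

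We reveal the component of each observation, which can only increase total variation. The component labels have the same law for all $(b,\theta)$. Given the labels, component $j$ supplies $n_j$ independent signs with mean $\alpha_j$.

If $q=0$, then $w<18$, and each family has one member. Pinsker's inequality bounds the total variation by $\sigma\sqrt{n/2}$. This is at most $1/10$ for small $c$.

Now let $q\ge1$, so that $w\le36q$. Let $J$ be the least even integer that is at least $\max\{4,\log_2q\}$. Then $J\le C\log(2w)\le CN$. With $\gamma$ from Lemma 6, put $h=\sigma/\gamma\le CJ\rho t/N$. Since $t\le c\,\varepsilon_n$, a small enough $c$ ensures that
$$h\le\frac\rho4\qquad\text{and}\qquad h\le\frac1{20}\sqrt{\frac{Jq}n}.\tag{4}$$

Under hypothesis $b$, draw $\zeta_1,\dots,\zeta_q$ independently from $\nu_b$ and set $\alpha_j=h\zeta_j$. The first inequality in (4) gives $|\theta_j|\le1/(16q)$, as required. Let $\mathcal F_b$ be the finite support of this prior.

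*Component $0$.* Because $\sigma=h\gamma$, the mean of $\alpha_0$ is $\bar\alpha=h\,\mathrm E_{\nu_0}|\zeta|\le1/4$ under both hypotheses. Its standard deviation is at most $h/(2\sqrt{Jq})$. Modify each experiment by giving the signs in component $0$ the mean $\bar\alpha$.

For fixed $\alpha_0$, the Kullback–Leibler divergence per sign is at most $(\alpha_0-\bar\alpha)^2/(1-\bar\alpha^2)$. By Pinsker's inequality, the total variation between the original and modified experiments is at most $\sqrt n\,|\alpha_0-\bar\alpha|$. Averaging over the prior and using (4), the modification changes each mixture by at most $1/40$.

*The other components.* In the modified mixtures, the components are independent given the labels. Relative to uniform signs, the density of the signs $\omega_1,\dots,\omega_{n_j}$ in component $j\ge1$ is
$$\mathrm E_{\nu_b}\prod_i(1+h\zeta\omega_i)=\sum_{I\subseteq\{1,\dots,n_j\}}h^{|I|}\,\mathrm E_{\nu_b}\big[\zeta^{|I|}\big]\prod_{i\in I}\omega_i .$$
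The products of signs are orthonormal. The moments of $\nu_0$ and $\nu_1$ agree up to order $J$, and all higher moments differ by at most $1$. By the Cauchy–Schwarz inequality, the total variation between the two hypotheses for this component is at most
$$\frac12\Big\{\sum_{l>J}\binom{n_j}{l}h^{2l}\Big\}^{1/2}.$$

The count $n_j$ is binomial with success probability at most $1/(2q)$. For $l>J$, (4) therefore gives
$$\mathrm E\binom{n_j}{l}h^{2l}\le\Big(\frac{\mathrm e\,nh^2}{2ql}\Big)^l\le\Big(\frac{\mathrm e}{800}\Big)^l\le200^{-l}.$$
By Jensen's inequality, the expected total variation for one component is at most $14^{-J}$. The sum over all $q\le2^J$ components is at most $7^{-J}<1/20$.

The two original mixtures are thus within $1/40+1/20+1/40=1/10$. ∎

### C.4 Completion of the Proofs of Theorems 2 and 4

Let $5\in S$, and take $t=c\,\varepsilon_n$ in Theorem 5. The sharp upper bound on $\bar\delta^l(0)$ is $0$ on $\mathcal F_0$ and at least $t$ on $\mathcal F_1$. Since $\tau^l=t$ is identified, the sharp lower bound on $\bar\xi^l(1)$ is $t$ on $\mathcal F_0$ and at most $0$ on $\mathcal F_1$.

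The noncomplier terms in (1) are the same for all members of both families. The corresponding population bounds are therefore separated by at least $\rho t$.

Given an estimator, form a test by comparing it with the midpoint of the gap. By Theorem 5(d), the two average error probabilities of this test sum to at least $9/10$. So in some population the estimator errs by at least half the gap with probability at least $9/20$. Its risk is at least $t/5$ for the local bounds and at least $\rho t/5$ for the population bounds. The reflection in Section B.2 gives the same conclusions for $\delta(1)$ and $\xi(0)$. ∎
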